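# Which Position Auctions Let Regret-Minimizing Agents Collude?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether bidding agents that minimize conditional (swap) regret can lower the revenue of a generalized first-price auction by correlating their bids. With geometric click-through rates, and more generally in the cascade model, they cannot: for any number of bidders and slots, all correlated equilibria have the same outcome, which is that of a Nash equilibrium. This property is exceptional. For $n$ equal-value bidders and $n$ slots, we determine exactly which click-through rates admit a collusive correlated equilibrium. With three slots, one exists unless the middle rate is the arithmetic or the geometric mean of the other two. As an application, we solve the two-slot meta-game in which users choose what values to report to their agents.

## 1 Introduction

Advertisers who compete for ad slots usually leave the bidding to learning agents. These agents all respond to the same history, so their bids can become correlated even though they never communicate. Kolumbus and Nisan [11] observed this in a generalized first-price (GFP) auction with two bidders of value $1$ and two slots with click-through rates $1$ and $1/2$. Their multiplicative-weights agents kept their bids nearly equal. They exhibited a coarse correlated equilibrium of this shape that gives each bidder about $0.52$, compared with $0.5$ in the Nash equilibrium, and interpreted the difference as implicit collusion.

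For a single item there is a known remedy, recalled in a footnote of [11]. Agents that minimize conditional regret approach the correlated equilibria, and all of these give the second-price outcome [8]. The argument is an unraveling of low bids toward a pure equilibrium. It does not settle the case of several slots, where even the lowest winner gets clicks and the equilibrium is mixed. So let us ask: *Can agents that minimize conditional regret collude in a GFP auction? Does the answer depend on the slots being sold?*

The answer turns out to depend on an algebraic property of the click-through rates, and this dependence first appears with three slots.

### 1.1 Geometric Click-Through Rates

We start with rates $1,\theta,\theta^2,\dots$. These are a special case of the *cascade model* [1, 10], in which a viewer reads past ad $j$ with an ad-specific probability $\theta_j$. By the *outcome* of an auction we mean the expected number of clicks that each bidder buys at each price. The outcome determines the utilities, the revenue and the welfare.

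**Theorem 1.** *Consider a GFP auction in the cascade model with $k$ slots and $n\ge k$ bidders, who have values $v_1\ge\dots\ge v_n>0$ and do not overbid. Put $v_{n+1}=0$ and assume $v_k>v_{k+1}$. The auction among bidders $1,\dots,k$ with minimum bid $v_{k+1}$ has a unique Nash equilibrium, and every correlated equilibrium of the full auction has the same outcome as this equilibrium. The time-average outcome of agents that minimize conditional regret, on bid grids of vanishing step, converges to this outcome almost surely.*

For $k=1$ this is the second-price outcome. The proof for general $k$ uses only two kinds of deviations: putting a floor under one's bids, and putting a cap on them. As a result, the theorem also covers an ordinary gradient-ascent agent. The main step shows that if each bidder's bids are weighted by the profit they earn, the resulting distributions form a Nash equilibrium.

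### 1.2 General Click-Through Rates

One might expect that geometric rates merely simplify the calculation. To test this, take $n$ bidders of value $1$ and $n$ slots with rates $\alpha_1>\dots>\alpha_n>0$. A bidder who outbids each rival independently with probability $q$ expects

$$Q(q)=\sum_{j=0}^{n-1}\binom{n-1}{j}(1-q)^jq^{n-1-j}\,\alpha_{j+1}$$

clicks. In the symmetric Nash equilibrium, each bidder draws $q$ uniformly from $[0,1]$, bids $1-\alpha_n/Q(q)$, and has utility $\alpha_n$. The welfare is fixed, so any additional utility comes out of the revenue.

**Theorem 2.** *In this auction, with $n\ge2$:*

*(a) If $Q(q)=(A+Bq)^m$ for some $A,B>0$ and some positive integer $m$, then every correlated equilibrium gives every bidder utility exactly $\alpha_n$.*

*(b) Otherwise, there is a symmetric correlated equilibrium, with a bounded density, that gives every bidder utility strictly greater than $\alpha_n$.*

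Normalizing $\alpha_1=1$, the rates in (a) form $n-1$ curves in a space of dimension $n-1$. The curve $m=1$ consists of the arithmetic progressions, and the curve $m=n-1$ of the geometric ones. With three slots there are no others. For example, the rates $(1,\alpha,1/4)$ exclude collusion when $\alpha=1/2$ or $\alpha=5/8$. They admit it for every other $\alpha$, including those between these two values. With four slots there is a third curve, which contains $(1,\,2/3,\,5/12,\,1/4)$.

Since the density in (b) is bounded, rounding the bids to an $\epsilon$-grid gives an $O(\epsilon)$-approximate correlated equilibrium. Thus, for these rates, vanishing conditional regret on fine grids does not by itself protect the revenue. We do not determine how large the loss can be. We also leave open whether the non-geometric rates in (a) exclude collusion when the values are unequal.

### 1.3 The Meta-Game

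In the meta-game of [11], each user chooses a value to report to his own agent. The analysis of the GFP meta-game there relies on a bid distribution fitted to simulations of multiplicative weights. Our results do not determine what that algorithm does. For agents that minimize conditional regret, however, Theorem 1 gives the long-run payoffs exactly.

**Theorem 3.** *Let two users of true value $1$ report values in $(0,V]$ to such agents, in the GFP auction with rates $(1,1/2)$. For large $V$ the meta-game has pure equilibria. In each of them one user reports $V$, and the other's report tends to $1/2$ as $V\to\infty$. Their utilities tend to $(1+\ln2)/2$ and $1/2$, and the revenue tends to $(1-\ln 2)/2\approx0.153$.*

Truthful reports give a revenue of $1/2$. So the stronger agents remove the gain from correlation, but the hawk–dove behavior of the users predicted in [11] remains.

## 2 Further Related Work

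Correlated equilibria of single-item first-price auctions were characterized by Feldman, Lucier and Nisan [8]. Ahunbay and Bichler [2] obtain related guarantees for gradient dynamics from a restricted family of deviations. Ipsen and Skoulakis [9] give revenue bounds for approximate correlated equilibria, using a dual solution that is a sum of what we call floors. Our treatment of the losing bidders (Lemma 4) adapts the single-item unraveling argument.

The closest work on auctions with mixed equilibria is by Pavlov [15], who studies the single-prize all-pay auction. With two bidders and no reserve price, its correlated equilibria are payoff equivalent to the Nash equilibrium. With three or more symmetric bidders, correlation can benefit them. Rudov, Sandomirskiy and Yariv [16] show that, in finite games, Nash equilibria in which at least three players randomize can generically be improved by correlation. Theorem 2 agrees with this picture and identifies all the exceptions in our setting. Lemma 2 resembles the fact that the marginals of a coarse correlated equilibrium of a zero-sum polymatrix game form a Nash equilibrium [6], although cascade auctions are in general neither zero-sum nor polymatrix.

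With equal values and $k=n$, the cascade auction is equivalent to price competition with independent consideration sets, whose Nash equilibria are known [14, 3]. Arithmetic and geometric prize sequences also appear in the Nash analysis of all-pay contests [5, 17]. Asymmetric equilibria of delegation, like those in Theorem 3, were found for all-pay auctions in [12].

## 3 Preliminaries

Bidder $i$ bids $x_i\in[0,v_i]$. The bidders are ranked by their bids, with ties broken uniformly, and the top $k$ receive slots. If bidder $i$ gets $h_i$ clicks, his utility is $u_i=(v_i-x_i)h_i$. A bidder without a slot has $h_i=0$. In the cascade model, a bidder with a slot has

$$h_i=\prod_{j\text{ ranked above }i}\theta_j,\qquad \theta_j\in(0,1).$$

In the setting of Theorem 2, the bidder ranked $j$th gets $\alpha_j$ clicks.

A *correlated equilibrium* is a distribution of bids under which no bidder gains by applying a measurable map to his own bid. A limit of bid distributions may resolve ties non-uniformly, so we record the ranking together with the bids.

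**Definition 1.** A *play* is a probability distribution on the compact set of pairs consisting of a bid profile and a ranking consistent with it. Its *outcome* is the tuple of measures $\nu_i(S)=\mathbb E[h_i\mathbf 1\{x_i\in S\}]$. We write $U_i=\mathbb E[u_i]$. A number $t$ is *regular* if $\Pr[x_j=t]=0$ for all $j$.

As in [11], we consider a sequence of horizons $T\to\infty$. At horizon $T$ the bids are multiples of $\epsilon_T$, where $\epsilon_T\to0$. The *empirical play* picks one of the $T$ bid profiles uniformly and breaks its ties uniformly. An agent *minimizes conditional regret* if its largest gain in the empirical play, over all maps of its grid to itself, tends to zero almost surely. Such agents exist when $\epsilon_T$ decreases slowly enough [4].

## 4 Floor-and-Cap Equilibria

The *floor* at $t$ is the map $x\mapsto\max(x,t)$, and the *cap* at $t$ is the map $x\mapsto\min(x,t)$.

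**Definition 2.** A play is a *floor-and-cap equilibrium* if, for every $i$ and every regular $t\in(0,v_i)$,

$$\mathbb E\big[(u_i(t,x_{-i})-u_i)\mathbf 1\{x_i<t\}\big]\le0,\qquad \mathbb E\big[(u_i(t,x_{-i})-u_i)\mathbf 1\{x_i>t\}\big]\le0. \tag{1}$$

These plays form a convex set that contains all correlated equilibria. When $k=n$, adding the two inequalities and letting $t\downarrow0$ shows that $U_i$ is at least the utility of getting the last slot for free. In particular, $U_i>0$.

**Lemma 1.** *Let $\mu_T$ be plays on $\epsilon_T$-grids, with uniform tie-breaking, in which no floor or cap at a grid point gains more than $o(1)$. Then every weak limit point of $(\mu_T)$ is a floor-and-cap equilibrium.*

*Proof.* Let $t\in(0,v_i)$ be regular for the limit, and take grid points $t_T\to t$. The gains from the floor and the cap at $t_T$ are uniformly bounded functions of the bids and the ranking. Consider the open set on which no bid equals $t$. On this set the gains converge locally uniformly to the integrands in (1), which are continuous there. The set has probability one in the limit, so the expectations converge along the subsequence. ∎

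Agents that minimize conditional regret satisfy the hypothesis of the lemma. So does an agent that runs projected gradient ascent on its cumulative bid distribution, a parametrization used in [13]. In these coordinates, a floor sets an initial block of coordinates to $0$ and a cap sets a final block to $1$. Both are Euclidean projections onto closed convex subsets of the domain.

By [7, Theorem 1], gradient ascent with a suitable step has regret at most $DG\sqrt T$ against all such projections, where $D$ is the diameter of the domain and $G$ bounds the gradient norms. With $K$ bid levels we have $D\le\sqrt K$. We may take $G=2v_i$, which bounds the total variation of the utility as a function of the bid in the cascade model. By Azuma's inequality, the hypothesis of Lemma 1 then holds almost surely for the sampled bids whenever $K=o(T)$.

## 5 Cascade Auctions

We first treat the case $k=n$. The following lemma extracts a Nash equilibrium from any floor-and-cap equilibrium.

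**Lemma 2.** *Let $k=n$. For every floor-and-cap equilibrium, the profit-weighted bid distributions*

$$F_i(t)=\mathbb E[u_i\mathbf 1\{x_i\le t\}]/U_i$$

*form a Nash equilibrium with the same outcome. No two of them have a common atom.*

*Proof.* Let $\chi_j(t)=1$ if $x_j\le t$, and $\chi_j(t)=\theta_j$ otherwise. Define

$$\Phi(t)=\mathbb E\prod_j\chi_j(t),\qquad N_i(t)=\mathbb E[u_i\chi_i(t)],\qquad \varphi_i=\frac{N_i}{U_i}=\theta_i+(1-\theta_i)F_i .$$

These functions are positive, nondecreasing and right-continuous on $\mathbb R$.

Telescoping down the ranking gives $1-\prod_j\chi_j(t)=\sum_{i:x_i>t}(1-\theta_i)h_i$. Hence, as measures,

$$d\Phi=\sum_i(1-\theta_i)\,d\nu_i,\qquad dN_i=(1-\theta_i)(v_i-t)\,d\nu_i .$$

For regular $t$ we have $u_i(t,x_{-i})=(v_i-t)\prod_{j\ne i}\chi_j(t)$ almost surely. Adding the floor inequality to $\theta_i$ times the cap inequality therefore gives

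$$(v_i-t)\,\Phi(t)\le N_i(t). \tag{2}$$

This extends to all $t\in[0,v_i)$ by right-continuity, and it is trivial for $t\ge v_i$. It follows that

$$\frac{d\Phi}{\Phi}-\sum_i\frac{d\varphi_i}{\varphi_i}=\sum_i(1-\theta_i)\Big(\frac1\Phi-\frac{v_i-t}{N_i}\Big)d\nu_i\ \ge\ 0. \tag{3}$$

We claim that $d\log\Phi\ge\sum_i d\log\varphi_i$. Away from the jumps, this is (3). At a jump $t$, let $a=1-\Phi(t-)/\Phi(t)$ and $a_i=1-\varphi_i(t-)/\varphi_i(t)$. Then (3) gives

$$1-a\ \le\ 1-\sum_i a_i\ \le\ \prod_i(1-a_i),$$

which is the claim at $t$. The second inequality is strict if two of the $a_i$ are positive.

Both $\Phi$ and $\prod_i\varphi_i$ equal $\prod_i\theta_i$ for $t<0$, and both equal $1$ for large $t$. The two measures in the claim thus have the same total mass, and so they are equal. We conclude that $\Phi=\prod_i\varphi_i$, that no two $F_i$ share an atom, and that (2) is an equality $\nu_i$-almost everywhere. Dividing (2) by $\varphi_i$, we obtain

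$$R_i(t):=(v_i-t)\prod_{j\ne i}\varphi_j(t)\le U_i\quad\text{for }t\ge0, \tag{4}$$

with equality $\nu_i$-almost everywhere, and hence $F_i$-almost everywhere.

Now let the bidders draw independently from the $F_j$. A bid $t$ earns bidder $i$ at most $R_i(t)$, and exactly $R_i(t)$ unless a rival has an atom at $t$. By (4), this is a Nash equilibrium. Its outcome is

$$\prod_{j\ne i}\varphi_j\,dF_i=(R_i/U_i)\,d\nu_i=d\nu_i. \qquad ∎$$

The identity $\Phi=\prod_i\varphi_i$ is nonlinear, yet it holds on a convex set of plays. We use this to prove uniqueness.

**Lemma 3.** *Let $k=n$. All floor-and-cap equilibria have the same distributions $F_i$.*

*Proof.* We begin with two standard facts about the equilibrium in Lemma 2.

*Claim.* No $F_i$ has an atom at a point $t>0$, and every $t>0$ in the support of one $F_i$ lies in the support of another.

*Proof.* Suppose that $F_i$ has an atom at $t>0$, so that no other $F_j$ does. If another $F_j$ had mass in every interval $(t-\delta,t)$, then $R_j(t-)=U_j>0$, and the jump of $\varphi_i$ would give $R_j(t)>U_j$. So the rivals have no mass in some interval $(t-\delta,t]$. But then $R_i(t-\delta)>R_i(t)=U_i$, contradicting (4).

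Hence each $R_i$ is continuous on $[0,\infty)$ and equals $U_i$ on the support of $F_i$. If $t>0$ belonged to this support only, $R_i$ would be strictly decreasing near $t$, again contradicting (4). This proves the claim.

Let $\mu$ and $\tilde\mu$ be floor-and-cap equilibria. Put

$$\rho=\tilde\Phi/\Phi,\qquad \rho_i=\tilde N_i/N_i,\qquad c_i=\tilde U_i/U_i.$$

The quantities $\Phi$, $N_i$ and $U_i$ are linear in the play. Apply the identity $\prod_iN_i=\Phi\prod_iU_i$ to the mixture $(\mu+s\tilde\mu)/(1+s)$, and divide by the same identity for $\mu$. This gives

$$(1+s)\prod_i\big(1+s\rho_i(t)\big)=\big(1+s\rho(t)\big)\prod_i(1+sc_i)\qquad\text{for all }s>0.$$

Comparing the roots of these polynomials in $s$, we get an equality of multisets:

$$\{1,\rho_1(t),\dots,\rho_n(t)\}=\{\rho(t),c_1,\dots,c_n\}. \tag{5}$$

Let $S$ be the union of the supports of the profit-weighted distributions of $(\mu+\tilde\mu)/2$. By the claim, at every positive $t\in S$ inequality (2) is tight for this mixture for two different bidders. It is then tight for both $\mu$ and $\tilde\mu$, so $\rho_i(t)=\rho(t)$ for these two bidders. By (5), $\rho(t)\in\{c_1,\dots,c_n\}$.

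On each of the countably many intervals of $(0,\infty)\setminus S$, both $\Phi$ and $\tilde\Phi$ are constant. The continuous function $\rho$ therefore takes countably many values on $[0,\infty)$. So it is constant, and it equals $1$. By (5), each $\rho_i$ now takes finitely many values, so it too is constant and equals $c_i$, its value for large $t$. This says that $\tilde\varphi_i=\varphi_i$. ∎

It remains to show that additional bidders act only as a minimum bid.

**Lemma 4.** *Let $k<n$ and $r=v_{k+1}<v_k$. In every floor-and-cap equilibrium, bidders $1,\dots,k$ almost surely get the slots and bid at least $r$.*

*Proof.* Let $\Theta=\prod_j\theta_j$. Let $p$ be the $k$th highest bid and let $a$ be its essential infimum. Suppose that $a<r$. Choose a regular $t\in(a,r)$ with $(r-t)\Theta>k(t-a)$, and sum the gains of bidders $1,\dots,k+1$ from the floor at $t$.

When $p>t$, all these gains are zero. When $p<t$, each slot holder loses at most $t-a$, and the other bidders lose nothing. Moreover, one of the $k+1$ bidders has no slot and obtains one by bidding $t$, gaining at least $(r-t)\Theta$. Since $\Pr[p<t]>0$, the expected sum is positive, contradicting (1). Thus $p\ge r$ almost surely.

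Now let $i\le k$ and take a regular $t\in(r,v_k)$. The bid $t$ always wins a slot for $i$. When $i$ has no slot, some bidder $j>k$ is ranked above him, so $x_i\le r$. The floor at $t$ therefore gains at least

$$\Pr[i\text{ has no slot}]\,(v_i-t)\Theta-(t-r).$$

Letting $t\downarrow r$ shows that this probability is zero. ∎

*Proof of Theorem 1.* First let $k=n$. Each grid game is finite and has a correlated equilibrium, so Lemma 1 provides a floor-and-cap equilibrium. Lemma 2 then provides a Nash equilibrium. Every Nash equilibrium is a floor-and-cap equilibrium whose profit-weighted distributions are its own strategies, because $\mathbb E[u_i\mid x_i]=U_i$. By Lemmas 2 and 3, the Nash equilibrium is unique and every floor-and-cap equilibrium has its outcome.

Next let $k<n$. By Lemma 4, any floor-and-cap equilibrium induces one in the auction with $k$ bidders, values $v_i-r$ and bids $x_i-r$. The first case applies to that auction.

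Finally, almost surely every limit point of the agents' empirical plays is a floor-and-cap equilibrium, by Lemma 1. The space of plays is weakly compact and the outcome depends continuously on the play, so the outcomes converge weakly. ∎

## 6 Auctions with General Click-Through Rates

We now turn to Theorem 2. Write $\beta_l=\alpha_{n-l}$ for the clicks obtained by outbidding exactly $l$ rivals, where $0\le l\le n-1$. The *Bernstein polynomial* of a vector $y\in\mathbb R^n$ is $\sum_l\binom{n-1}{l}q^l(1-q)^{n-1-l}y_l$, and it determines $y$. Thus $Q$ is the Bernstein polynomial of $\beta$. Both $Q$ and $Q'$ are positive on $[0,1]$.

### 6.1 Rates That Exclude Collusion

*Proof of Theorem 2(a).* Write $Q(q)=\alpha_1(\theta+(1-\theta)q)^m$, where $0<\theta<1$ and $m\le n-1$. Let $S$ be a uniformly random set of $m$ of a bidder's rivals. Comparing Bernstein polynomials shows that, for every set $J$ of his rivals,

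$$\alpha_{|J|+1}=\alpha_1\,\mathbb E_S\,\theta^{|S\cap J|}.$$

So each bidder's clicks are those of a cascade auction against $m$ randomly chosen rivals.

Take a floor-and-cap equilibrium and average it over all permutations of the bidders. In the averaged play, every choice of $S$ contributes equally to a bidder's utility and to his inequalities (1). The restriction of this play to bidders $1,\dots,m+1$ is therefore a floor-and-cap equilibrium of the cascade auction with $m+1$ slots and all $\theta_j=\theta$. Its utilities are the original ones divided by $\alpha_1$.

That auction has the Nash equilibrium given by $\varphi_i(t)=\theta(1-t)^{-1/m}$ on $[0,1-\theta^m]$, with utilities $\theta^m$. By Lemmas 2 and 3, the average utility in our play is $\alpha_1\theta^m=Q(0)=\alpha_n$. Every bidder gets at least $\alpha_n$, so every bidder gets exactly $\alpha_n$. ∎

### 6.2 Collusive Correlated Equilibria

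We construct the equilibrium in (b) by perturbing the Nash equilibrium. Label the bid $1-\alpha_n/Q(q)$ by its quantile $q\in[0,1]$, and measure utility in units of $\alpha_n$. The profit per click at $q$ is then $1/Q(q)$.

For a smooth symmetric function $P$ on $[0,1]^n$, define

$$h_P(q,r)=\int P(q,q_2,\dots,q_n)\,\beta_{\#\{j\ge2:\,q_j\le r\}}\,dq_2\cdots dq_n,\qquad s_P(q,r)=\frac{h_P(q,q)}{Q(q)}-\frac{h_P(q,r)}{Q(r)}.$$

If $P$ is a probability density, $s_P(q,r)$ is the loss from bidding $r$ in place of $q$, weighted by the density of $q$. Bids above quantile $1$ are worse than quantile $1$. Hence $P$ is a correlated equilibrium whenever $s_P\ge0$. The map $P\mapsto s_P$ is linear, and it sends the Nash density $P\equiv1$ to zero.

A *perturbation* is a smooth symmetric $P$ with $\int P=0$. A smooth function $s$ on $[0,1]^2$ is *admissible* if $s(q,q)=0$ for all $q$, and $s(\cdot,r)=s(\cdot,0)$ for all $r$ near $0$ and near $1$. Its three *profiles* are

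$$f(r)=\int_0^r s(q,r)\,dq,\qquad c(r)=\int_r^1 s(q,r)\,dq,\qquad \Gamma(r)=\int_0^r s(q,0)\,dq .$$

They are the losses from the floor at $r$, from the cap at $r$, and from replacing all bids below $r$ by zero.

The next lemma shows that only the profiles constrain $s_P$, and the one after it describes profiles that can be attained. Both are proved in Appendix A.

**Lemma 5.** *Suppose that $\deg Q\ge2$. Every admissible $s$ whose three profiles vanish equals $s_P$ for some perturbation $P$.*

Define vectors $\mathbf a,\mathbf b\in\mathbb R^n$ by

$$\mathbf a_l=l(\beta_l-\beta_{l-1}),\qquad \mathbf b_l=(n-1-l)(\beta_{l+1}-\beta_l),$$

with $\mathbf a_0=\mathbf b_{n-1}=0$. Their Bernstein polynomials are $qQ'$ and $(1-q)Q'$. Let $\mathbf 1$ be the all-ones vector.

**Lemma 6.** *Let $Z:(0,1)\to\mathbb R^n$ be smooth and compactly supported, and put $Y(r)=\int_0^r(Q'/Q^2)\,\beta\cdot Z$. There is a perturbation $P$ such that $s_P$ is admissible and has the profiles*

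$$f=Y-\frac{\mathbf a\cdot Z}{Q},\qquad c=Y(1)-Y-\frac{\mathbf b\cdot Z}{Q},\qquad \Gamma=Y+\frac{\beta\cdot Z}{Q}-\mathbf 1\cdot Z.$$

*Proof of Theorem 2(b).* Put $m=\deg Q$. Every $Q$ of degree one falls under (a), so $m\ge2$. We look for a perturbation with $s_P(q,r)=g(q)\xi(r)$, where $g$ and $\xi$ are smooth, nonnegative, and satisfy the following conditions:

- $g$ is compactly supported in $(0,1)$ and $\int g=1$.
- $\xi=1$ near $0$ and near $1$, and $\xi=0$ on the support of $g$.

Given such a perturbation, the density $1+\eta P$ is a correlated equilibrium for small $\eta>0$. Always bidding zero yields utility $1$, and it loses $\eta\int g=\eta$. Each bidder therefore has utility $1+\eta$, or $\alpha_n(1+\eta)$ in the original units.

The function $g(q)\xi(r)$ is admissible, with profiles $\Gamma(r)=\int_0^rg$, $f=\xi\Gamma$ and $c=\xi(1-\Gamma)$. It suffices to attain these profiles using Lemma 6, since Lemma 5 then corrects the difference. So we need a smooth $Y$, equal to $0$ near $0$ and to $1$ near $1$, and a solution $Z$ of

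$$\beta\cdot Z=\frac{Q^2Y'}{Q'},\quad \mathbf a\cdot Z=Q(Y-f),\quad \mathbf b\cdot Z=Q(1-Y-c),\quad \mathbf 1\cdot Z=\frac{QY'}{Q'}+Y-\Gamma. \tag{6}$$

All four right-hand sides vanish near $0$ and near $1$. A smooth compactly supported $Z$ thus exists provided that they satisfy every linear relation among the constant vectors $\beta,\mathbf a,\mathbf b,\mathbf 1$.

*Case I: there is no such relation.* Then any choice of $g$, $\xi$ and $Y$ works.

*Case II: there is a relation.* In terms of Bernstein polynomials, it reads $\varphi Q'=\gamma Q-\delta$, where $\varphi$ is affine and $\gamma,\delta$ are constants. Since $m\ge2$, comparing degrees shows that $\varphi$ is not constant. Differentiating gives $\varphi Q''=(\gamma-\varphi')Q'$, so the polynomial $Q'$ is a multiple of $\varphi^{m-1}$. This determines the relation up to scale.

Since $Q'>0$, the function $\varphi$ has no zero in $[0,1]$. We may therefore normalize it so that

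$$\varphi=\theta+(1-\theta)q,\qquad Q=\kappa+C\varphi^m,\qquad \gamma=m(1-\theta),$$

where $\theta>0$ and $\theta\ne1$. Because we are not in case (a), we have $\kappa\ne0$.

The relation is $\mathbf a+\theta\mathbf b=\gamma\beta-\gamma\kappa\mathbf 1$. Using $\varphi Q'=\gamma(Q-\kappa)$, we see that (6) is solvable exactly when

$$\varphi QY'-\big((1-\theta)Q+\gamma\kappa\big)Y=Q(\theta-f-\theta c)-\gamma\kappa\Gamma .$$

Let $W=Q\varphi^{-m-1}$, so that $W'=-\varphi^{-m-2}((1-\theta)Q+\gamma\kappa)$. The equation becomes

$$(WY)'=\varphi^{-m-2}\big[Q(\theta-f-\theta c)-\gamma\kappa\Gamma\big]. \tag{7}$$

Solve it with $Y(0)=0$. The right-hand side equals $0$ near $0$ and equals $W'$ near $1$. So $Y$ has the required form exactly when $Y(1)=1$, that is, when the right-hand side of (7) integrates to $W(1)=\kappa+C$.

Direct integration and integration by parts give

$$\theta\int_0^1\varphi^{-m-2}Q=C+\frac{\kappa}{m+1}\sum_{j=0}^m\theta^{-j},\qquad \gamma\int_0^1\varphi^{-m-2}\Gamma=\frac m{m+1}\Big(\int_0^1g\varphi^{-m-1}-1\Big).$$

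The one remaining condition is therefore

$$\int_0^1\xi\,\varphi^{-m-2}Q\,\big(\Gamma+\theta(1-\Gamma)\big)=\frac{m\kappa}{m+1}\Big(\frac1m\sum_{j=1}^m\theta^{-j}-\int_0^1g\varphi^{-m-1}\Big). \tag{8}$$

The average $\frac1m\sum_{j=1}^m\theta^{-j}$ lies strictly between $\theta^{-m-1}$ and $1$, which are the values of $\varphi^{-m-1}$ at the two endpoints. Since $\kappa\neq0$, concentrating $g$ near the appropriate endpoint makes the right-hand side of (8) positive.

Fix this $g$. The left-hand side is the integral of $\xi$ against a positive continuous weight. The allowed functions $\xi$ form a convex set, on which this integral takes both arbitrarily small and arbitrarily large positive values. Hence some $\xi$ satisfies (8). ∎

## 7 Equilibria of the Meta-Game

Consider the rates $(1,1/2)$ and reported values $v\ge w$. The Nash strategies of the high and low agents are

$$F(x)=\frac{x}{w-x},\qquad G(x)=\frac{v-w+x}{v-x},\qquad 0\le x\le w/2.$$

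Indeed, on this interval $\frac12(v-x)(1+G(x))=v-w/2$ and $\frac12(w-x)(1+F(x))=w/2$, and higher bids earn less. The low agent has an atom of size $1-w/v$ at zero. (The formula for $G$ in [11, Theorem 3] lacks this atom and gives an equilibrium only when $v=w$.) By Theorem 1, the agents reach the outcome of $(F,G)$.

*Proof of Theorem 3.* The low agent wins the top slot with probability

$$L(v,w)=\int_0^{w/2}\frac{x}{w-x}\cdot\frac{2v-w}{(v-x)^2}\,dx .$$

We have $0<L\le1/2$, since $G\ge F$. Also, $vL(v,w)\to(2\ln2-1)w$ as $v\to\infty$, uniformly for $w\in(0,1]$.

A user's utility is his agent's utility plus his clicks times the difference between his true and reported values. The high and low users therefore get

$$\pi_H=1-\frac w2+\frac{(v-1)L}2,\qquad \pi_L=\frac12+\frac{(1-w)L}2 .$$

These formulas agree when $v=w$.

A sufficiently small report earns more than $1/2$, so $w<1$ in every pure equilibrium. For such $w$, the term $(v-1)L$ is nonpositive when $v\le1$. It is strictly increasing in $v$ when $v\ge1$, because for $x<w/2$ both $(v-1)/(v-x)$ and $(2v-w)/(v-x)$ increase with $v$. Hence $v=V$.

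The best replies to $V$ are the maximizers of $(1-w)L(V,w)$ on $(0,1)$. They exist because this function is positive, continuous, and tends to zero at both ends. By the uniform convergence above, they tend to the maximizer of $w(1-w)$, which is $1/2$. At these profiles,

$$\pi_H\to\frac34+\frac{2\ln2-1}{4}=\frac{1+\ln2}{2},\qquad \pi_L\to\frac12 .$$

If the high user reported less than $w$, he would get at most $3/4$, since $L\le1/2$. So these profiles are equilibria for large $V$. The welfare is $3/2$, and subtracting the two utilities gives the stated revenue. ∎

## References

[1] G. Aggarwal, J. Feldman, S. Muthukrishnan, M. Pál. Sponsored search auctions with Markovian users. WINE, 2008.

[2] M. Ş. Ahunbay, M. Bichler. Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. 2025.

[3] M. Armstrong, J. Vickers. Patterns of competitive interaction. *Econometrica*, 2022.

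[4] A. Blum, Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 2007.

[5] J. Bulow, J. Levin. Matching and price competition. *American Economic Review*, 2006.

[6] Y. Cai, O. Candogan, C. Daskalakis, C. Papadimitriou. Zero-sum polymatrix games: a generalization of minmax. *Mathematics of Operations Research*, 2016.

[7] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games. arXiv:2511.01852.

[8] M. Feldman, B. Lucier, N. Nisan. Correlated and coarse equilibria of single-item auctions. WINE, 2016.

[9] A. B. Ipsen, S. Skoulakis. Revenue guarantees of no-swap-regret dynamics in first price auctions. arXiv:2606.06085.

[10] D. Kempe, M. Mahdian. A cascade model for externalities in sponsored search. WINE, 2008.

[11] Y. Kolumbus, N. Nisan. Auctions between regret-minimizing agents. WWW, 2022. arXiv:2110.11855.

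[12] K. Konrad, W. Peters, K. Wärneryd. Delegation in first-price all-pay auctions. *Managerial and Decision Economics*, 2004.

[13] R. Kumar, J. Schneider, B. Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. arXiv:2402.07363.

[14] R. P. McAfee. Endogenous availability, cartels, and merger in an equilibrium price dispersion. *Journal of Economic Theory*, 1994.

[15] G. Pavlov. Correlated equilibria and communication equilibria in all-pay auctions. *Review of Economic Design*, 2023.

[16] K. Rudov, F. Sandomirskiy, L. Yariv. Extreme equilibria: the benefits of correlation. arXiv:2604.27258.

[17] J. Xiao. Asymmetric all-pay contests with heterogeneous prizes. *Journal of Economic Theory*, 2016.

## Appendix A: Constructing the Perturbations

We write $\operatorname{Sym}$ for the average over all permutations of $q_1,\dots,q_n$. Both proofs use the following observation. If a function vanishes at $0$ and at $1$, then its derivative integrates over $[0,r]$ to its value at $r$, and over $[r,1]$ to minus that value.

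*Proof of Lemma 5.* Since $\Gamma=0$, we have $s(\cdot,0)=0$. So $s(\cdot,r)$ vanishes for $r$ outside some compact interval $I\subset(0,1)$. Put

$$H(q,r)=-Q(r)\int_0^q s(q',r)\,dq'.$$

Since $f=c=0$, this function vanishes at $q=0$, $q=r$ and $q=1$. Since $s(r,r)=0$, its derivative $\partial_qH$ also vanishes at $q=r$. Taylor's formula gives $H=(q-r)^2E(q,r)$, where $E$ is smooth and vanishes whenever $r\notin I$ or $q\in\{0,1\}$.

Take a smooth $\zeta$, compactly supported in $(0,1)$ and equal to $1$ on $I$. Summing over the three cyclic shifts of the variables, define

$$A(q_1,q_2,q_3)=\sum_{\text{cyc}}(q_1-q_2)(q_1-q_3)\,E\Big(q_1,\frac{q_2+q_3}2\Big)\zeta(q_2)\zeta(q_3).$$

This function is symmetric, and it vanishes when any argument is $0$ or $1$. It satisfies $A(q,r,r)=H(q,r)$, and in particular $A(r,r,r)=0$.

Since $\deg Q\ge2$, there is an $l\in\{0,\dots,n-3\}$ with $\Delta=\beta_{l+2}-2\beta_{l+1}+\beta_l\ne0$. Choose smooth probability densities $\psi_4,\dots,\psi_n$ on $[0,1]$, with $l$ of them supported to the left of $I$ and the rest to its right. Define the perturbation

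$$P=\frac{n}{3\Delta}\operatorname{Sym}\Big(\partial_1\partial_2\partial_3A(q_1,q_2,q_3)\prod_{j\ge4}\psi_j(q_j)\Big).$$

We compute $h_P$ using the observation. A term in which bidder $1$ is not an argument of $A$ contributes a multiple of $A(r,r,r)=0$. The remaining terms form a fraction $3/n$ of the average. For $r\in I$, each of them contributes $\Delta\,\partial_qA(q,r,r)$ before scaling. For $r\notin I$, each contributes zero.

Hence $h_P(q,r)=\partial_qH(q,r)=-Q(r)s(q,r)$. This vanishes on the diagonal, so $s_P=s$. ∎

*Proof of Lemma 6.* Consider perturbations of the form

$$P=\sum_{j=1}^n\operatorname{Sym}\big(\partial_1\cdots\partial_jA_j(q_1,\dots,q_j)\big),$$

where $A_j$ is smooth and compactly supported in $(0,1)^j$. For $r$ near $0$ or $1$, the observation gives $h_P(q,r)=A_1'(q)Q(r)/n$. So $s_P$ is admissible.

The diagonals $D_j(r)=A_j(r,\dots,r)$ can be arbitrary smooth compactly supported functions on $(0,1)$. Let $\pi_l(r)$ be the integral of $P$ over the set on which exactly $l$ coordinates are at most $r$. The observation gives

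$$\sum_{l=0}^n\pi_l(r)y^l=\sum_{j=1}^nD_j(r)\,(y-1)^j\big(1+r(y-1)\big)^{n-j}.$$

The polynomials multiplying the $D_j$ are related to the basis $(y-1),\dots,(y-1)^n$ by a unitriangular matrix whose entries are polynomial in $r$. We can therefore attain any smooth compactly supported $\pi_0,\dots,\pi_n$ with sum zero.

Choose $\pi_l=n(Z_{l-1}-Z_l)$, with the convention $Z_{-1}=Z_n=0$. The set on which at least $l+1$ coordinates are at most $r$ then has signed mass $nZ_l(r)$. By symmetry, $Z_l(r)$ is the signed mass of the set on which $q_1\le r$ and exactly $l$ coordinates lie below $q_1$. Consequently,

$$h_P(q,q)=\beta\cdot Z'(q),\qquad \frac{h_P(q,0)}{Q(0)}=\mathbf 1\cdot Z'(q).$$

Integrating by parts, we obtain

$$\int_0^r\frac{h_P(q,q)}{Q(q)}\,dq=\frac{\beta\cdot Z(r)}{Q(r)}+Y(r).$$

Using symmetry once more,

$$\int_0^rh_P(q,r)\,dq=\sum_{l=1}^{n}\frac ln\,\pi_l(r)\,\beta_{l-1}=(\beta+\mathbf a)\cdot Z(r),$$

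$$\int_r^1h_P(q,r)\,dq=\sum_{l=0}^{n-1}\frac{n-l}n\,\pi_l(r)\,\beta_l=(\mathbf b-\beta)\cdot Z(r).$$

Substituting these expressions into the definitions of $f$, $c$ and $\Gamma$ gives the three stated formulas. ∎
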